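# How Many Levels Do Integer Discrete Flows Need? The Effect of One Extra Class

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine, up to constant factors, how many sequential levels the prior of an integer discrete flow needs in order to compress every source on $\{0,\dots,K-1\}^d$ to within $\varepsilon$ nats of its entropy. Throughout, $K$ is fixed and the networks are arbitrary functions. One level is known to suffice if a latent coordinate may take $K^d$ values. For categorical priors with no extra classes, we prove that $\Theta(\min\{d,\ \log(1/\varepsilon)+\log^* d\})$ levels are necessary and sufficient. With $K+1$ classes, or any larger fixed number, the answer drops to $\Theta(\min\{d,\ \log\log(1/\varepsilon)\})$. Finally, we show that with the logistic priors of IDF++ no fixed number $L$ of levels is universal, even on the unbounded lattice. Their worst-case redundancy nevertheless falls doubly exponentially in $L$, provided that $d\ge 4^L$.

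## 1 Introduction

An integer discrete flow (IDF) compresses data by mapping it injectively to a latent vector, which is then entropy coded under a prior (Hoogeboom et al., 2019). The flow only relabels outcomes, so the prior has to supply the right probability masses. Papamakarios et al. (2019) observed that a factorized prior on the original alphabet cannot always do this. In their analysis of IDFs, van den Berg et al. (2021) removed the obstruction by enlarging the alphabet. They flatten $d$ coordinates with $K$ classes each into one coordinate with $K^d$ classes, and suggest that a smaller enlargement could also help flows on finite alphabets.

Flattening requires a freely learnable distribution on $K^d$ values. Their model, IDF++, has no such distribution. Its prior consists of a few *levels*, each of which is factorized given the levels decoded before it. The number of levels is the number of sequential steps needed to decode the latent.

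In this paper we ask how far the $K^d$ classes can be reduced in exchange for levels, when the networks are unrestricted. We first show that without extra classes the number of levels must grow with $d$, and that the error can only decay exponentially in the number of levels (Section 4). We then show that one extra class gives a bound independent of $d$ and a doubly exponential decay. No fixed number of further classes improves this by more than a constant factor in the number of levels (Section 5). Lastly, we prove doubly exponential upper and lower bounds for the priors of IDF++ in high dimension (Section 6).

| Result | Latent classes | Levels for redundancy at most $\varepsilon$ |
|---|---|---|
| Flattening (van den Berg et al., 2021) | $K^d$ | $1$ suffices |
| Autoregressive prior | $K$ | $d$ suffice |
| Theorem 2 | $K$ | $\Theta(\min\{d,\ \log(1/\varepsilon)+\log^*d\})$ |
| Theorem 3 | $K+1$ | $\Theta(\min\{d,\ \log\log(1/\varepsilon)\})$ |

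*Table 1: Categorical priors, in the worst case over sources. Redundancy is measured per data point, not per dimension.*

## 2 Related work

**Flexibility of flows:** Tran et al. (2019) introduced flows that preserve a finite alphabet. The lower bound of Section 4 applies to them at any depth. Draxler et al. (2024) proved that continuous volume-preserving flows with a fixed latent distribution are not universal in KL divergence. In our setting the prior is learned together with the flow.

**Factorial codes:** With one level and no extra classes, our problem is independent component analysis over a finite alphabet. For binary data, Painsky et al. (2016) proved that its worst-case redundancy is $\Theta(d)$. We borrow their hard source, which is one heavy outcome on a uniform background, and their idea of sorting outcomes by probability. We know of no earlier matching bounds on the number of levels when the recoding is also optimized.

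**Parallel decoding:** Conditionally factorized blocks also arise in masked diffusion, where Chen et al. (2025) characterize the error of unmasking schedules and Wen et al. (2026) bound the number of adaptive rounds. Ahmed et al. (2026) give lower bounds for mixtures of product distributions. These bounds concern a fixed representation of the data. Our lower bounds hold after every injective recoding.

**Tools:** Grouping ranks into runs of growing length follows Elias (1975). The use of sunflowers to find equal subset sums goes back to Erdős and Sárközy (1992). We use the sunflower bound of Bell et al. (2021), which refines that of Alweiss et al. (2020). Lemma 7 uses the indicators of weighted reservoir sampling (Chao, 1982), and puts their spare randomness to use in the spirit of bits-back coding (Hinton and van Camp, 1993).

## 3 Background: multi-level discrete flows

Let $K,d\ge2$ and $[K]=\{0,\dots,K-1\}$. A *source* is a distribution $p$ on $[K]^d$. A *layout* $\beta=(b_1,\dots,b_L)$ cuts the latent into consecutive blocks of widths $b_l$, one per level, listed in decoding order. We write $|\beta|=\sum_l b_l$. A *prior* with this layout has the form

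$$q(z)=\prod_{l=1}^L\ \prod_{i\in\text{block }l}q_i\big(z_i\mid \text{blocks }1,\dots,l-1\big).\tag{1}$$

A prior keeps this form if blocks are subdivided, or if coordinates that are constantly zero are added.

An *$M$-class model* consists of an injection $f:[K]^d\to[M]^d$ and a prior on $[M]^d$ with arbitrary categorical conditionals. Its *redundancy* is the expected code length minus the entropy:

$$\Delta=\sum_x p(x)\ln\frac{p(x)}{q(f(x))}.$$

Let $L_M(d,\varepsilon)$ be the least number of blocks in a layout on which every source has an $M$-class model with $\Delta\le\varepsilon$. We always assume $0<\varepsilon\le1/4$ and put $w=\log_2(1/\varepsilon)$. The iterated binary logarithm is denoted by $\log^*$. Implicit constants depend only on $K$ and $M$.

As in the flattening argument, an additive coupling layer may use any split of the coordinates and any translation function. It then costs little depth to allow all injections.

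**Lemma 1.** *For $M\ge K$, every injection $[K]^d\to[M]^d$ is computed by four additive coupling layers that alternate over a fixed split. On inputs from $[K]^d$, all intermediate values lie in $[M^3]$.*

This is the familiar device of computing and then uncomputing (Bennett, 1973). Abért and Keleti (2002) proved a related result for permutations of the whole plane. See Appendix A for the proof.

## 4 How many levels are needed without extra classes?

Consider the source

$$p=\tfrac12\,(\text{point mass at }x^*)+\tfrac12\,(\text{uniform on }[K]^d).\tag{2}$$

With one extra class, two levels model it exactly. We send $x^*$ to $(K,0,\dots,0)$ and leave the other points in place. The first coordinate then almost separates the two components: the only defect is the hole left at $x^*$, whose cost vanishes as $d$ grows. So "exactly" holds here in the limit, with redundancy $O(K^{-d})$.

With $K$ classes, $f$ is a bijection and can only move the heavy point. After $D$ of its coordinates have been decoded, a background of mass $K^{-D}/2$ is still consistent with them. This background correlates all coordinates of the next block. We show that a block of width $b$ at this position forces

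$$\Delta\ \ge\ \frac{b-1}{96}\,K^{-D}.\tag{3}$$

The first blocks must therefore be single coordinates, and later blocks can grow at most like a tower of exponentials. Up to a constant factor, no source is harder.

**Theorem 2.** $L_K(d,\varepsilon)=\Theta\big(\min\{d,\ w+\log^*d\}\big)$.

In particular, the worst-case redundancy of any fixed number of levels is unbounded as $d$ grows. The lower bound is proved in Appendix B. The upper bound is proved in Appendix D, where the least likely outcomes are made to play the role of unused space.

## 5 What does one extra class buy?

**Theorem 3.** *Fix $M\ge K+1$. Then $L_M(d,\varepsilon)=\Theta(\min\{d,\ \log w\})$. Moreover, there is a constant $C$ such that for $d\ge Cw$,*

$$\log_M w-O(1)\ \le\ L_M(d,\varepsilon)\ \le\ 2\log_M w+\log_M\log_2 w+O(1).$$

*The models in the upper bounds satisfy $q(f(x))\ge e^{-\varepsilon}p(x)$ for every $x$.*

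The lower bounds of Theorems 2 and 3 hold even if the layout is chosen after seeing the source. The upper bound rests on the following construction, which needs only logarithmically many spare coordinates.

**Proposition 4.** *Fix $M\ge2$. Let $0<\delta\le1/32$ and $\omega=\log_2(1/\delta)$. There are an integer $\ell\le2\log_M\omega+\log_M\log_2\omega+O(1)$ and layouts $\alpha(E)$, $E=1,2,\dots$, each with $\ell$ blocks, such that:*

1. *Each width in $\alpha(E)$ is nondecreasing in $E$, and $|\alpha(E)|=O(\omega+\log E)$.*
2. *For every distribution $p$ on at most $M^E$ points, there are an injection $f$ into $M$-ary strings and a prior $q$ with layout $(\alpha(E),E)$ such that $q(f(x))\ge e^{-10\delta}p(x)$ for all $x$.*

The construction combines three ideas, which are developed in Appendix C.

First, outcomes of nearly equal probability can be merged, because one block of uniform digits tells them apart. The number of merged outcomes still depends on $E$, since probabilities occur on many scales.

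Second, one factorized block can select a scale with any prescribed probabilities. The scale is the position of the last one in a string of independent bits. The earlier bits are not wasted, because outcomes of that scale are light enough to be packed into the cells that those bits define.

Third, after rounding and further merging, each cell contains $O(1/\delta)$ integer weights. The sunflower lemma divides them into $O(\omega)$ families, each consisting of small groups of exactly equal weight. Selecting a group within a family then takes one level.

The lower bound goes in the opposite direction. We take $M^L+1$ integer weights with $O(M^L)$ bits each, such that no four disjoint nonempty groups of them form a rank-one table. Any $L$-level code must at some point branch on two coordinates at once. Those coordinates are dependent, and integrality bounds their dependence from below.

## 6 Are the priors of IDF++ universal?

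IDF++ uses the *halving layout* $(d/2^{L-1},\,d/2^{L-1},\,d/2^{L-2},\dots,d/2)$. Each coordinate of the first block follows a mixture of five discretized logistics. Each later coordinate follows one discretized logistic, whose location and scale depend on the earlier blocks. We allow this dependence to be arbitrary, and we allow any injection $f:[K]^d\to\mathbb Z^d$. For $d$ divisible by $2^{L-1}$, let $R_L(d)$ be the supremum over sources of the infimum of $\Delta$ over these models.

**Theorem 5.** *Let $n=5\cdot2^L+1$. For every $L\ge1$ with $K^d\ge n$,*

$$R_L(d)\ \ge\ (20n)^{-2n-2}=\exp\big(-O(L\,2^L)\big).$$

*If $L\ge L_0(K)$ and $d\ge4^L$, then $R_L(d)\le\exp(-2^{L/4})$.*

Thus the flow can factorize every source on $[K]^d$, but the complete model cannot approximate every source arbitrarily well. Adding coupling layers does not change this. The gap closes very quickly with the number of levels, and no freely learnable distribution on $K^d$ values is needed to close it. The proof is in Appendix E.

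## 7 Conclusion

We determined the order of the number of levels that a discrete flow needs with a fixed number of categorical classes. Up to constant factors, the first extra class provides the entire benefit of any fixed enlargement of the alphabet. We also showed that the logistic priors of IDF++ have a positive worst-case redundancy, which is doubly exponentially small in high dimension.

Two limitations remain. The leading constants in Theorem 3 differ by a factor of two, and the constant in the double exponent of Theorem 5 is also open. Furthermore, our upper bounds concern representation only: their networks may be exponentially large, and we make no claim about training them. The lower bounds hold for networks of every size.

## Appendix A: Realizing an injection

*Proof of Lemma 1.* Split the coordinates into sets $A$ and $B$ of sizes $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$. Since $|A|\le2|B|$, there is an injection $e:[M]^A\to[M^2]^B$. Put

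$$u=x_A+Kx_B,\qquad v=f_B(x)+M\,e(f_A(x)),$$

where $x_B$ is padded with a zero if necessary. Each of $u$ and $v$ determines $x$. Hence in every step of

$$(x_A,x_B)\to(u,x_B)\to(u,v)\to(f_A(x),v)\to(f_A(x),f_B(x))$$

the change in one part is a function of the other part. All values lie in $[M^3]$. ∎

## Appendix B: Lower bounds

Let $P$ be the law of $z=f(x)$. A *node* is a prefix $u$ that consists of fewer than $L$ complete blocks and has $P(u)>0$. By the chain rule,

$$\Delta=\sum_{\text{nodes }u}P(u)\,\mathrm{KL}\Big(P(\text{next block}\mid u)\,\Big\|\,\prod_iq_i(\cdot\mid u)\Big).\tag{4}$$

Divergence from a product measure is superadditive over disjoint sets of coordinates. For a pair of coordinates it is at least their mutual information. Each divergence in (4) is therefore at least the sum of $I(z_i;z_j\mid u)$ over any disjoint pairs in the block.

### B.1 Lower bound in Theorem 2

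Take the source (2) and put $z^*=f(x^*)$. Since $f$ is a bijection, $P$ has the form (2) with heavy point $z^*$.

Consider a block of width $b$ preceded by $D$ coordinates. Let $u$ be the prefix of $z^*$ of length $D$, and put $\eta=K^{-D}$. Then $P(u)=(1+\eta)/2$. Given $u$, the uniform component has weight $\lambda=\eta/(1+\eta)\le1/2$.

Put $\theta=1-1/K\ge 1/2$. For distinct $i,j$ in the block, the event $\{z_i\ne z_i^*,\ z_j\ne z_j^*\}$ has conditional probability $y=\lambda\theta^2$. Under the product of the two marginals it has probability $\lambda y$. A KL divergence is a sum of nonnegative terms $r\ln(r/r')-r+r'$, so data processing gives

$$I(z_i;z_j\mid u)\ \ge\ y\big(\ln(1/\lambda)-1+\lambda\big)\ \ge\ y\,(\ln2-\tfrac12)\ \ge\ y/6.$$

We have $P(u)y\ge\eta/8$, and the block contains at least $(b-1)/2$ disjoint pairs. This proves (3).

If $\Delta\le\varepsilon$, every block thus satisfies $b\le1+96\varepsilon K^D$. Blocks with $D<\log_K(1/(96\varepsilon))$ have width one, so

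$$L\ge\min\{d,\ \log_K(1/(96\varepsilon))\}.$$

Each block also takes $D$ to at most $D+1+24K^D$, so $L\ge\log^*d-O(1)$. Together with $L\ge1$, these bounds give $L=\Omega(\min\{d,\ w+\log^*d\})$. ∎

### B.2 Lower bound in Theorem 3

**Lemma 6.** *For $3\le n\le K^d$ there is a source supported on $n$ points, each of mass at least $1/(2n)$, with the following property. For any injection into $\mathbb Z^d$ and any prior (1), if two coordinates of the block following some node $u$ are both nonconstant under $P(\cdot\mid u)$, then $\Delta\ge10^{-4n}$.*

*Proof.* For variables $a_1,\dots,a_n$ write $a(A)=\sum_{i\in A}a_i$. For disjoint nonempty sets $A_{00},A_{01},A_{10},A_{11}$, the polynomial

$$a(A_{00})\,a(A_{11})-a(A_{01})\,a(A_{10})\tag{5}$$

is nonzero and has degree at most one in each variable. There are fewer than $5^n$ such quadruples. The product of these polynomials has degree less than $5^n$ in each variable, so it is nonzero at some integer point of $(5^n,2\cdot5^n]^n$. Use the masses $a_i/W$, where $W=\sum_ia_i\le2n5^n\le10^n$.

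At the node $u$, choose nonconstant $\{0,1\}$-valued functions $U$ and $V$, one of each coordinate. Let $A_{jk}$ be the set of support points with prefix $u$ and $(U,V)=(j,k)$.

If all four sets are nonempty, (5) is nonzero by construction. If one is empty, the other set in its row and the other set in its column are nonempty. Then exactly one product in (5) vanishes. In both cases (5) is a nonzero integer.

Put $S=WP(u)$. The covariance of $U$ and $V$ given $u$ is (5) divided by $S^2$. Their joint law is therefore at $\ell_1$-distance at least $4/S^2$ from the product of its marginals. Pinsker's inequality gives $I(U;V\mid u)\ge8/S^4$. By (4),

$$\Delta\ge\frac SW\cdot\frac8{S^4}\ge W^{-4}\ge10^{-4n}.\qquad∎$$

Suppose that $L$ levels achieve redundancy $\varepsilon$ on every source, and put $n=M^L+1$. If $n>K^d$, then $L\ge d\log_MK$.

Otherwise use the source of Lemma 6. Its tree of block prefixes has depth $L$ and more than $M^L$ leaves, so some node has more than $M$ children. Two coordinates are nonconstant at that node. Hence $\varepsilon\ge10^{-4n}$, which gives $w\le14n\le28M^L$. In both cases

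$$L\ge\min\{d\log_MK,\ \log_M(w/28)\}.$$

Together with $L\ge1$, this proves both lower bounds of Theorem 3. ∎

## Appendix C: The construction with spare coordinates

A *list* is a finite family $a$ of nonnegative weights, with total $|a|$. It *fits* a layout $\beta$ *with budget* $T$ if there are an injection $f$ of its entries into $[M]^{|\beta|}$ and a prior $q$ with layout $\beta$ such that $a(x)\le Tq(f(x))$ for all $x$. We write $1^h$ for $h$ blocks of width one. Three rules will be used.

- **Chain rule.** A list with at most $M^h$ entries fits $1^h$ with budget $|a|$.
- **Uniform block.** If $j\le b$, a list with at most $M^j$ entries, each at most $t$, fits $(b)$ with budget $M^jt$. Use $j$ uniform digits and $b-j$ zeros.
- **Composition.** Suppose a list is partitioned into cells, and cell $c$ fits $\beta'$ with budget $T_c$. If the list $(T_c)$ fits $\beta$ with budget $T$, then the original list fits $(\beta,\beta')$ with budget $T$. Encode the cell first, and then use the prior of that cell.

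### C.1 Selecting a scale in one level

**Lemma 7.** *Let $a$ have at most $n$ entries, and put $J=\lfloor\log_4n\rfloor+1$. After increasing some weights, one can partition the entries into cells whose totals fit $(J)$ with budget $(1+4\delta)|a|$, where $|a|$ is the original total. Each cell either has fewer than $1/\delta$ entries or has all its weights within a factor of four.*

*Proof.* The case $|a|=0$ is trivial, so normalize to $|a|=1$. Raise each weight to at least $\delta/n$. The total is now at most $1+\delta$.

Let $C_0$ contain the weights above $\delta$. There are fewer than $1/\delta$ of them. For $1\le j\le J$, let $C_j$ contain the weights in $(\delta4^{-j},\delta4^{1-j}]$. These sets cover the list, because $4^J>n$. Define

$$\mu_0=a(C_0)+\delta,\qquad \mu_j=a(C_j)+\delta2^{1-j}\quad(j\ge1),\qquad S_j=\mu_0+\dots+\mu_j.$$

Then $S_J\le1+4\delta$.

Let $q$ be the law of independent bits $z_1,\dots,z_J$ with $q(z_j=1)=\mu_j/S_j$. The last one is at position $j$ with probability

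$$\frac{\mu_j}{S_j}\prod_{i>j}\frac{S_{i-1}}{S_i}=\frac{\mu_j}{S_J},$$

and the zero string has probability $\mu_0/S_J$. Regard each string $z$ as a cell of capacity $S_Jq(z)$.

Put $C_0$ in the cell of the zero string. For $j\ge1$, place the entries of $C_j$ one at a time in the $2^{j-1}$ cells whose last one is at position $j$. The total free capacity of these cells is always at least $\mu_j-a(C_j)=\delta2^{1-j}$. One of them therefore has free capacity at least $\delta4^{1-j}$, and the next entry fits there. ∎

### C.2 Groups of equal weight

Distinct sets form a *sunflower* if all their pairwise intersections coincide. Theorem 1 of Bell et al. (2021) gives a constant $C_0\ge4$ such that, for all integers $k,s\ge2$, every family of at least $(C_0k\ln s)^s$ distinct $s$-element sets contains a sunflower of $k$ sets.

**Lemma 8.** *For $n\ge2$, put*

$$s=\lceil\log_2(2n/\delta)\rceil,\qquad G=\lceil2C_0s\ln s\rceil,\qquad b=\lfloor\log_Mn\rfloor,$$

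*and let $h_1=\lceil\log_M(b+1)\rceil$ and $h_2=\lceil\log_M(MG)\rceil$. Every list $a$ with at most $n$ entries fits $(1^{h_1},b,1^{h_2})$ with budget $(1+\delta)|a|$.*

*Proof.* We may assume $|a|>0$. Scale the total to $n/\delta$, and replace each weight $t$ by $\lfloor t\rfloor+1$. The weights are now positive integers with total at most $(1+\delta)n/\delta\le2^s$. It suffices to fit this list with budget equal to its total.

Take any $kG$ entries, where $k\ge2$. Their $s$-element subsets have at most $2^s$ different weights. Some weight is therefore shared by at least

$$2^{-s}\binom{kG}{s}\ge\Big(\frac{kG}{2s}\Big)^s\ge(C_0k\ln s)^s$$

subsets, and $k$ of these form a sunflower. Removing its common intersection leaves $k$ disjoint nonempty sets of equal size and equal weight.

Now process $j=b,b-1,\dots,1$. At the start of stage $j$, fewer than $M^{j+1}G$ entries remain. This holds for $j=b$ by the choice of $b$. Open $k=M^j$ empty groups. As long as at least $kG$ entries remain, extract $k$ sets as above and add one to each group.

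When the stage ends, fewer than $M^jG$ entries remain. The $M^j$ groups have equal weight and equal size, so each has fewer than $MG$ entries. Call them family $j$. The entries left after all stages, fewer than $MG$, form the single group of family $0$.

Each group fits $1^{h_2}$. The group totals within a family fit $(b)$. The at most $b+1$ family totals fit $1^{h_1}$. In each case the budget equals the total, and composition finishes the proof. ∎

### C.3 Proof of Proposition 4

We show that every list $a$ with at most $M^E$ entries fits $(\alpha(E),E)$ with budget $e^{10\delta}|a|$.

*Step 1: merging by rank.* Sort the weights as $a_0\ge a_1\ge\cdots$ and cut them into consecutive runs. The run starting at rank $r$ has length $m(r)$, the largest power of $M$ not exceeding $\max\{1,\delta r\}$. The last run may be incomplete. Each run fits $(E)$ with budget $m(r)a_r$.

These budgets sum to at most $(1+\delta)|a|$. Indeed, a sorted list is a nonnegative combination of indicators of initial segments, so it suffices to check the indicator of the first $k$ ranks. If $r\le k-1$ is the last starting rank below $k$, the sum is $r+m(r)\le(1+\delta)k$.

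Since $m(r)>\delta r/M$, the positive starting ranks grow by factors of at least $1+\delta/M$. The number of runs is therefore at most

$$n_1=2+\lceil2ME\ln M/\delta\rceil.$$

*Step 2: selecting a cell.* Apply Lemma 7 to the list of run budgets, with $n=n_1$. This uses one block of width $J=O(\log n_1)$ and loses a factor $1+4\delta$.

*Step 3: merging within a cell.* Suppose a cell has $k\ge1/\delta$ entries, so that its weights are within a factor of four. Let $m$ be the largest power of $M$ not exceeding $\delta k$. Sort the cell and cut it into runs of length $m$. Each run fits one block of width $b'=\lfloor\log_Mn_1\rfloor$, with budget $m$ times its largest weight.

The budget of the first run is at most $4\delta$ times the cell total. The budget of every later run is at most the total of the preceding run. We thus lose a factor $1+4\delta$, and at most $n_2=\lceil M/\delta\rceil$ runs remain. In a cell with fewer than $1/\delta$ entries, runs of length one give the same conclusions.

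*Step 4: selecting a run.* In each cell, apply Lemma 8 to the budgets from Step 3, with $n=n_2$. This loses a factor $1+\delta$.

By composition, $a$ fits $(\alpha(E),E)$ with

$$\alpha(E)=(J,\ 1^{h_1},\ b,\ 1^{h_2},\ b')$$

and budget at most $(1+\delta)^2(1+4\delta)^2|a|\le e^{10\delta}|a|$. Only $J$ and $b'$ depend on $E$. Both are nondecreasing and are $O(\omega+\log E)$. Since $b,s=O(\omega)$, the number of blocks $\ell=h_1+h_2+3$ and the total width satisfy the stated bounds. ∎

### C.4 Upper bounds in Theorem 3

Put $\delta=\varepsilon/10$ and $E=\lceil d\log_MK\rceil$. Since $M>K$, we have $\kappa=1-\log_MK>0$ and $d-E\ge\kappa d-1$.

If $d\ge Cw$ with $C$ large enough, then $|\alpha(E)|=O(w+\log d)$ is at most $d-E$. Proposition 4, padded with zeros, gives the claim.

If $d<Cw$, apply Lemma 8 directly with $n=K^d$. Then $s=O(w)$, $h_1+h_2=O(\log w)$ and $b\le(1-\kappa)d$. If $h_1+h_2\le\kappa d$, this layout fits in $d$ coordinates. Otherwise $d=O(\log w)$, and the layout $1^d$ represents every source exactly. That layout also shows that $L_M\le d$ in all cases. ∎

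## Appendix D: Upper bound in Theorem 2

Since $L_K\le d$, it suffices to achieve redundancy $O(\delta)$ with $O(\omega+\log^*d)$ blocks. We then take $\delta$ to be a small constant multiple of $\varepsilon$. Proposition 4 is used with $M=K$.

**Scales.** Choose a constant $c\ge3$ such that $g(x)=\lceil c(\omega+\log_2x)\rceil$ satisfies

$$|\alpha(E)|\le g(x)-1\qquad\text{for all }x\ge1\text{ and }E\le3x.$$

If $d<5g(d)$, then $d=O(\omega)$ and we use $1^d$. Otherwise iterate $g$ from $d$, stopping at the first value $x$ with $x<5g(x)$. This gives $D_1<\dots<D_{t+1}=d$ with

$$D_i=g(D_{i+1}),\qquad D_{i+1}\ge5D_i,\qquad K^{-D_i}\le\delta^3/D_{i+1}^3\qquad(1\le i\le t),\tag{6}$$

and $D_1=O(\omega)$. While $x\ge2^\omega$ we have $g(x)\le2c\log_2x+1$. Once $x<2^\omega$, the next value is at most $2c\omega+1$ and the iteration stops. Hence $t=O(\log^*d)$.

**Layout.** Divide the last $d-D_t$ positions into blocks of widths $\alpha(d)$, followed by one block of width at least $d-2D_t$. Call these the *final blocks*. In addition, cut after each of the first $3D_1$ positions, after $D_t$, and after $D_i$ and $D_i+1$ for $1\le i<t$. These cuts may subdivide final blocks, which is harmless. The number of blocks is at most $3D_1+2t+\ell+1=O(\omega+\log^*d)$.

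**Regions and stages.** Let $\nu(z)$ be the number of leading zeros of $z$. Partition the latent space into the regions

$$Z_0=\{\nu<D_1\},\qquad Z_i=\{D_i\le\nu<D_{i+1}\}\quad(1\le i<t),\qquad Z_t=\{\nu\ge D_t\}.$$

Rank the outcomes from $0$ to $K^d-1$ by decreasing probability, and put $\rho_i=K^{d-2D_i}$ for $1\le i\le t$. The *stages* are the intervals of ranks

$$X_t=[0,\rho_t),\qquad X_i=[\rho_{i+1},\rho_i)\quad(1\le i<t),\qquad X_0=[\rho_1,\rho_1+|Z_0|).$$

Here $|Z_0|=K^d-K^{d-D_1}$. The remaining outcomes are *fillers*. They have rank at least $K^d/2$, so each has probability at most $2K^{-d}$.

For $i<t$, cut $X_i$ into runs of length $m_i=K^{d-3D_{i+1}}$, which divides $|X_i|$. Give each run the budget $m_i$ times its largest probability. The first budget is at most $m_i/\rho_{i+1}=K^{-D_{i+1}}$. Every later budget is at most the mass of the preceding run. The budgets thus sum to at most $p(X_i)+K^{-D_{i+1}}$.

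**Coding the stages.** Put $T_i=e^{10\delta}\big(p(X_i)+K^{-D_{i+1}}\big)$ for $0\le i\le t$. We define injections $f:X_i\to Z_i$ and priors $q_i$ supported in $Z_i$ such that $p(x)\le T_iq_i(f(x))$.

- *Stage $0$.* The region $Z_0$ is a union of subcubes obtained by fixing the first $3D_1$ digits. Assign one run to each subcube. Choose the subcubes with probabilities that dominate the run budgets divided by $T_0$, and make the other digits uniform. This fills $Z_0$.

- *Stage $t$.* Apply Proposition 4 with $E=d-2D_t$, place its code in the final blocks, and set all other digits to zero.

- *Stage $i$ with $1\le i<t$.* There are at most $K^E$ runs, where $E=3D_{i+1}-2D_i\le d-2D_t$. Fix the first $D_i+1$ digits to $0\cdots01$. Encode the run in the final blocks by Proposition 4. This uses at most $D_i+1+|\alpha(E)|+E\le3D_{i+1}$ positions. Fix further positions to zero until exactly $3D_{i+1}$ are used. The remaining digits are independent and uniform, and they identify the outcome within its run.

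**Combining the stages.** Let $T=\sum_iT_i$, which is at most $e^{11\delta}$ by (6). Put $q=\sum_iT_iq_i/T$.

We check that $q$ has the form (1). Blocks of width one impose no condition, so consider a wider block and a prefix of positive probability. If the prefix contains a nonzero digit or has length at least $D_t$, it determines the region. The conditional law then comes from a single $q_i$ and is a product. Otherwise the prefix is zero, and the block lies within positions $D_i+2,\dots,D_{i+1}$ for some $1\le i<t$. Only stages above $i$ are then possible, so the block is zero with probability one.

At prefixes of probability zero, take all conditionals to be uniform. Along any $z\in Z_i$ with $i\ge1$, at most $k_i=3D_{i+1}$ of the $d$ conditionals are then nonuniform. This is trivial for $i=t$. For $i<t$, it follows from the description of $q_i$ if the first $D_i+1$ digits of $z$ are $0\cdots01$. If they are not, the prefix of length $D_{i+1}$ has probability zero.

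**Placing the fillers.** Extend $f$ to a bijection by sending the fillers to the unused points. These all lie in $Z_1\cup\dots\cup Z_t$.

Mix the $j$-th nonuniform conditional met along a string with the uniform distribution, giving the latter weight $\delta/j^2$. The index $j$ of a coordinate is determined by the earlier blocks, so the result $q'$ is again a prior. It satisfies

$$q'\ge(1-2\delta)\,q\ \text{ everywhere},\qquad q'\ge K^{-d}(\delta/k_i^2)^{k_i}\ \text{ on }Z_i\quad(i\ge1).$$

Outcomes in the stages contribute at most $11\delta-\ln(1-2\delta)=O(\delta)$ to the redundancy. The fillers in $Z_i$ have total mass at most $2K^{-d}|Z_i|\le2K^{-D_i}$. By (6), they contribute at most

$$2K^{-D_i}\big(\ln2+k_i\ln(k_i^2/\delta)\big)=O(\delta/D_{i+1}).$$

The $D_i$ grow geometrically, so these terms sum to $O(\delta)$. ∎

## Appendix E: Proof of Theorem 5

A discretized logistic $\Lambda$ gives an integer $z$ the probability that a logistic variable with location $\mu$ and scale $\sigma$ lies in $[z-\frac12,z+\frac12]$. The logarithm of the logistic density is $(1/\sigma)$-Lipschitz. Hence

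$$\Lambda(z')\ge e^{-|z-z'|/\sigma}\Lambda(z).\tag{7}$$

### E.1 Lower bound

Use the source of Lemma 6 with $n=10\cdot2^{L-1}+1$. If some node has two nonconstant coordinates, then $\Delta\ge10^{-4n}$, which is more than we need.

Otherwise the children of each node are distinguished by one coordinate. Since there are $n$ leaves, either the root has at least eleven children or another node has at least three. At that node, let $P'$ be the conditional law of the distinguishing coordinate, and let $Q$ be its prior. Then $Q$ is a mixture of $k\in\{1,5\}$ logistics. The support of $P'$ has between $2k+1$ and $n$ points, each of mass at least $1/(2n)$. By (4),

$$\Delta\ge\mathrm{KL}(P'\|Q)/(2n).$$

If $Q$ gives some support point mass less than $1/(4n)$, Pinsker's inequality yields $\mathrm{KL}(P'\|Q)\ge1/(8n^2)$. This again suffices.

Otherwise each support point receives mass at least $\gamma=1/(20n)$ from some weighted component. One component does this for three points. One of these points, $z$, satisfies $|z-\mu|\ge1$. The logistic tail bound gives $\gamma\le\Lambda(z)\le e^{-1/(2\sigma)}$, so $e^{-1/\sigma}\ge\gamma^2$.

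At least one of $z+1,\dots,z+n$ lies outside the support of $P'$. By (7), its mass under $Q$ is at least $\gamma^{2n+1}$. Therefore

$$\mathrm{KL}(P'\|Q)\ge-\ln Q(\operatorname{supp}P')\ge\gamma^{2n+1},$$

and $\Delta\ge\gamma^{2n+2}$. ∎

### E.2 Upper bound

Every Bernoulli law is a limit of discretized logistics. For parameter $\theta\in(0,1)$, take $\mu=\frac12+\sigma\ln\frac{\theta}{1-\theta}$ and let $\sigma\to0$. For $\theta\in\{0,1\}$, take $\mu=\theta$. Only finitely many conditionals affect the redundancy, so we may use Bernoulli conditionals when bounding its infimum.

Apply the construction of Appendix C.3 with $M=2$ and $E=\lceil d\log_2K\rceil$. Its last block may be too wide. That block only identifies an entry within a run from Step 1. To replace it, we fit a list of $m$ ones, for arbitrary $m$, with budget $T=(1+\delta)m$.

Put $b=\lfloor\log_2(512/\delta^2)\rfloor$ and $h=\lceil\log_2(b+1)\rceil$. A list of at most $512/\delta^2$ ones splits into at most $b+1$ groups whose sizes are powers of two. It therefore fits $(1^h,b)$ with budget equal to its total. This handles $m<128/\delta^2$.

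For larger $m$, take $\Lambda$ with location zero and scale $\sigma=\delta^2m/128\ge1$. Then $\Lambda(z)\le(2/\sigma)e^{-|z|/\sigma}$, and so

$$\sum_z\sqrt{\Lambda(z)}\le\sqrt{2/\sigma}\,(1+4\sigma)\le8\sqrt\sigma.$$

Since $y-\lfloor y\rfloor\le\sqrt y$ for $y\ge0$, and $T\le2m$,

$$\sum_z\lfloor T\Lambda(z)\rfloor\ \ge\ T-8\sqrt{T\sigma}\ \ge\ (1+\delta)m-\delta m=m.$$

We can thus distribute the $m$ entries over cells $z$, with at most $T\Lambda(z)\le512/\delta^2$ entries in cell $z$. An integer shift of $\Lambda$ makes all used values nonnegative, so Lemma 1 applies to the resulting code. By composition, the list fits $(1,1^h,b)$ with budget $T$, where the first coordinate is logistic.

Every source therefore has a model with redundancy at most $11\delta$ and layout $(\alpha(E),1,1^h,b)$. This layout has at most $3\log_2\omega+O(\log\log\omega)$ blocks, each of width $O(\omega+\log d)$.

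Take $11\delta=\exp(-2^{L/4})$, so that $\omega=O(2^{L/4})$. For $L\ge L_0(K)$, the number of blocks is at most $3L/4+O(\log L)\le L$. If also $d\ge4^L$, the widths are $O(d^{1/8})$, whereas every block of the halving layout has width at least $2\sqrt d$. Padding with zeros embeds the model in the halving layout. ∎
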